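# The cost of several peaks in tail dimension reduction: a statistical query lower bound for extreme conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes (2020) builds confidence intervals for extreme conditional quantiles after estimating an index from the covariates of the largest responses. The model allows the tail to have any finite number $J$ of peaks along the index. We study the cost of these peaks for fixed $J$ and a linear index in dimension $p\to\infty$.

We first construct an explicit heavy-tailed model with $J$ peaks, whose covariates may be uniform on a cube or Gaussian. If $n=o((p/\ln p)^J)$, no statistical query procedure with polynomially many queries finds the index. Moreover, if such a procedure returns a valid interval of level $\gamma>1/2$, then with asymptotic probability at least $2\gamma-1$ this interval is almost as long, on the logarithmic scale, as one that ignores the data.

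We then consider covariates with independent standardized log-concave components of unknown laws, and tails that concentrate near $J$ central values of the index and are monotone outside a central range. Exhaustive search is consistent when $n/p\to\infty$, and a polynomial-time estimator is consistent when $n/(p^J\ln^{2J+2}p)\to\infty$. The proof uses a dimension-free reverse Poincaré inequality for polynomials on hyperplane sections of product measures.

**Keywords:** Extreme conditional quantiles, tail dimension reduction, statistical queries, log-concave measures.

## 1 Introduction

A large response may have several distinct causes. For example, electricity demand can be extreme on both very cold and very hot days. Let $Y$ be such a response and $X\in\mathbb R^p$ a covariate. Write $S(y\mid x)=\mathbb P(Y>y\mid X=x)$ and $Q(\alpha\mid x)=\inf\{y;\ S(y\mid x)\le\alpha\}$. Given $n$ independent copies of $(X,Y)$, one wants a confidence interval for $Q(\alpha_n\mid x_0)$ with $\alpha_n\to0$.

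For large $p$, Gardes [13] proposes to estimate an index, typically $b^\top x$, and then to use order statistics of the responses whose index is close to that of $x_0$. Three conditions motivate the first step.

- **(TCI)**, from [12]: $S(y\mid X)/\varphi_y(b^\top X)\to1$ uniformly as $y\to\infty$, for some functions $\varphi_y$.
- **(H1)**: for large $y$, the function $\varphi_y$ is continuous and has $J$ interior local maxima, whose positions do not depend on $y$.
- **(H3)**: given that $X$ lies in a fixed set, the ratio of a lower to a higher quantile of $S(y\mid X)$ tends to $0$.

Under these conditions the covariates of the largest responses gather near at most $J$ parallel hyperplanes. The index is estimated by minimizing a Gini dispersion within slices, by coordinate search. The method is offered as a cheaper alternative to that of [12], and $J$ is only required to be finite. We ask how far any fast method can go under these conditions.

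Other approaches to tail dimension reduction are given in [1] and [14]. The closest results on computational limits come from learning theory. Diakonikolas et al. [10] hide a direction by placing thin Gaussian clusters at Gauss–Hermite nodes. Damian et al. [6] study Gaussian single-index models. They show that efficient methods of two broad classes need about $p^{k^*/2}$ observations, where $k^*$ is the generative exponent of the link, and they give a matching algorithm. Joshi et al. [15] extend this theory to spherically symmetric designs. These sharp results use rotation invariance, which the cube used in [13] lacks. Other designs are studied in [4] and [9], and algorithms for Gaussian clusters in [2]. We know of no earlier result that determines the exponent from the number of peaks of a conditional tail, or that gives such a lower bound for extreme quantile intervals.

Our first contribution is a mixture of two Pareto laws that satisfies (TCI), (H1) and (H3), and that hides the index at *every* level of the response. In this model, statistical query procedures need $p^J$ observations, up to logarithms, to improve substantially on an interval that ignores the data (Theorem 1).

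Our second contribution is a polynomial-time estimator with the same exponent $J$, for unknown designs with independent log-concave components (Theorem 2). It needs the single-index structure only in the tail, and only up to a factor $2$. Without a constraint on computing time, a dispersion criterion in the spirit of [13] works as soon as $n/p\to\infty$. There is thus a polynomial gap already for two peaks.

Section 2 contains the example and the lower bound, and Section 3 the estimators. Section 4 discusses the scope of the results. Proofs are in Section 5.

## 2 A lower bound for confidence intervals

### 2.1 Definition of the model

Fix $J\ge1$. Let $G$ be a standard normal variable, $g$ its density and $H_j$ the monic Hermite polynomials. If $a_1,\dots,a_{J-1}$ are the zeros of $H_{J-1}$, put
$$r(z):=\frac{H_J(z)}{H_{J-1}(z)}=z-\frac{H_{J-1}'(z)}{H_{J-1}(z)}=z-\sum_{i=1}^{J-1}\frac1{z-a_i}.$$
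The function $r$ is odd and $r'\ge1$. It increases from $-\infty$ to $+\infty$ on each of the $J$ intervals $I_1,\dots,I_J$ delimited by the $a_i$. Its zeros are denoted by $z_1<\dots<z_J$, with $z_j\in I_j$. Define
$$u:=\frac1{1+|r|},\qquad \pi:=\kappa\,\frac{e^{-r^2}}{g\,H_{J-1}^2},\qquad \xi:=\frac1{2-u},$$
with $u(a_i)=\pi(a_i)=0$. Both $u$ and $\pi$ are even, continuous and vanish at infinity. We choose $\kappa>0$ so that $\pi\le1$. The function $\xi$ is even and uniformly continuous, with infimum $1/2$ and maximum $1$.

Let the components of $X$ be independent, with a fixed symmetric log-concave law of variance one. After standardization, this covers the uniform and Gaussian designs of [13]. For $b\in\mathcal B_p:=\{\pm p^{-1/2}\}^p$, let $P_b$ be the law of $(X,Y)$ given by $S(y\mid x)=\varphi_y(b^\top x)$, where
$$\varphi_y(z):=(1-\pi(z))\,y^{-2}+\pi(z)\,y^{-2+u(z)},\qquad y\ge1.\tag{1}$$
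The link does not depend on $n$ or $p$, and (TCI) holds with no remainder. For $J=2$, one has $r(z)=z-1/z$ and the peaks are at $\pm1$.

**Proposition 1** *Model (1) has the following properties.*

*i) Condition (H3) holds. For all $\alpha\in(0,1)$, one has $\alpha^{-1/2}\le Q(\alpha\mid x)\le\alpha^{-1}$. As $\alpha\to0$, uniformly in $p$, $b$ and $x$,*
$$\ln Q(\alpha\mid x)/\ln(1/\alpha)-\xi(b^\top x)\to0.\tag{2}$$

*ii) For large $y$ and each $j$, the function $\varphi_y$ is strictly increasing on $I_j$ up to $z_j$ and strictly decreasing afterwards. Hence (H1) holds for large $p$.*

*iii) Let $h(t\mid z)$ be the density of $\ln Y$ given $b^\top X=z$. Put $h_0(t):=\mathbb E\,h(t\mid G)$ and $F_t:=h(t\mid\cdot)/h_0(t)-1$. There is a constant $C$ such that, for all $t\ge0$,*
$$h_0(t)\le2e^{-t},\qquad\|F_t\|_\infty\le C(1+t),\qquad \mathbb E[F_t(G)G^i]=0\quad(0\le i\le2J-1).$$

By i), the interval $[\alpha^{-1/2},\alpha^{-1}]$ always covers the quantile and uses no data. By iii), for a Gaussian index, conditioning on any value of $Y$ leaves the first $2J-1$ moments of the index unchanged. This is so although the index concentrates on $J$ points when $Y$ is large.

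### 2.2 Main result

We use the statistical query model of [11]. A procedure with sample size $n$ chooses, adaptively and possibly at random, at most $M\ge3$ functions $\psi:\mathbb R^{p+1}\to[0,1]$. For each one, it receives a number within
$$\max\left\{1/n,\ \sqrt{\theta(1-\theta)/n}\right\}$$
of $\theta=\mathbb E\psi(X,Y)$. Such an answer is called *legitimate*. It has the accuracy of an empirical frequency, and a valid procedure must work for all legitimate answers. Other computations are unrestricted, and the procedure may know the link and the design.

A statement holds *for most $b$* if it holds uniformly on subsets of $\mathcal B_p$ whose proportion tends to one. As in the simulations of [13], the point of interest is $x_0=(t_0,\dots,t_0)^\top$, with $t_0\ne0$ fixed.

**Theorem 1** *Consider model (1) with $p\to\infty$, and let $\alpha_n\to0$.*

*i) Suppose that $n=o((p/\ln M)^J)$. There are legitimate answers under which every statistical query procedure has the following two properties.*

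- *If it returns a unit vector $\widehat b$, then $\widehat b^\top b\to0$ in probability for most $b$.*
- *If it returns an interval $\mathrm{CI}$ that covers $Q(\alpha_n\mid x_0)$ with probability at least $\gamma-o(1)$ for most $b$, then for every $\delta\in(0,1/4)$ and most $b$,*
$$\mathbb P\left\{\mathrm{CI}\supset\left[\alpha_n^{-1/2-\delta},\ \alpha_n^{-1+\delta}\right]\right\}\ge2\gamma-1-o(1).$$

*ii) Let $P_0$ be the law with the same design under which $\ln Y$ is independent of $X$ and has density $h_0$. Let $W$ be a sum of $P_0$-square-integrable functions, each depending on at most $m$ observations. If $nm^{J-1}=o(p^J)$, then*
$$\Big|2^{-p}\sum_{b\in\mathcal B_p}\mathbb E_bW-\mathbb E_0W\Big|\le o(1)\,\mathrm{Var}_0^{1/2}(W).$$

*iii) If $n=o(p)$, then every unit vector $\widehat b$ computed from the sample, by any method, satisfies $\widehat b^\top b\to0$ in probability for most $b$.*

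Part i) holds however slowly $\alpha_n$ tends to zero, so it is not caused by a lack of observations at the target level. Part ii) covers $U$-statistics of order $m$ with arbitrary kernels.

The quantities used in [13] are quantiles, slice counts and Gini mean differences. All are functionals of one-dimensional distribution functions, which can be approximated by queries. Part i) applies to any implementation of this kind, whichever optimizer replaces coordinate search. It does not apply literally to a program that reads the raw sample.

## 3 Estimation of the index for large-dimensional covariates

### 3.1 Dimension reduction model

Now let $p\ge2$, let $b$ be any unit vector and put $Z:=b^\top X$. The link and the design are unknown. Let $K_\tau$ be the interval between the quantiles of $Z$ of orders $\tau$ and $1-\tau$. Fix $\tau\in(0,1/2)$, $\beta_0>0$ and a nondecreasing function $w$ with $w(0+)=0$. We assume:

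**(A1)** The components of $X$ are independent and log-concave, with mean $0$ and variance $1$. The law of $Y$ is continuous.

For every $y$ such that $\beta:=\mathbb P(Y>y)\in(0,\beta_0]$, we also assume:

**(A2)** There is a function $\varphi_y$ with $\varphi_y(Z)/2\le S(y\mid X)\le2\varphi_y(Z)$ almost surely.

**(A3)** The function $\varphi_y$ is nondecreasing to the left of $K_\tau$ and nonincreasing to its right.

**(A4)** There are $z_1,\dots,z_J\in K_\tau$ with $\mathbb E[\min_j|Z-z_j|^4\mid Y>y]\le w^4(\beta)$.

Condition (A2) relaxes the limit in (TCI) to a bound. Conditions (A3) and (A4) are versions, uniform in $p$, of (H1) and of the concentration that [13] derives from (H3). The peaks need not be separated, and their masses need not be bounded below.

### 3.2 Two estimators of $b$

Let $\widehat{\mathbb E}_n$ denote the average over all the $X_i$, and $\widehat{\mathbb E}_k$ the average over the covariates of the $k=k_n$ largest responses.

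The *exhaustive estimator* $\widetilde b$ is obtained by minimizing the dispersion
$$\widehat{\mathbb E}_k\min\left\{1,\ |a^\top X-c_1|,\dots,|a^\top X-c_J|\right\}\tag{3}$$
over unit vectors $a$ and real numbers $c_1,\dots,c_J$.

The *polynomial estimator* looks for a polynomial that is small on the extreme observations but not on the whole sample. Finding hyperplanes from the gradient of a vanishing polynomial is the idea of generalized principal component analysis [20]; see also [7]. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ on $\mathbb R^p$, and put
$$\eta:=\left(\frac{p^J\ln^{2J+2}k}{k}\right)^{1/2},\qquad \widehat\lambda_j:=\eta+\min_{q\in\mathcal P_j\setminus\{0\}}\frac{\widehat{\mathbb E}_kq^2}{\widehat{\mathbb E}_nq^2},\quad 0\le j\le J.\tag{4}$$
Choose $j\in\{1,\dots,J\}$ minimizing $\widehat\lambda_j/\widehat\lambda_{j-1}$, and let $\widehat q$ attain the minimum in (4) for this $j$. The estimator $\widehat b$ is a leading unit eigenvector of $\widehat{\mathbb E}_n[\nabla\widehat q\,\nabla\widehat q^\top]$. It is computed by solving $J+1$ eigenvalue problems of size $\mathcal O(p^J)$.

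**Theorem 2** *Assume (A1)–(A4), $k\to\infty$ and $k/n\to0$, and put $w_n:=w(2k/n)$. The dimension may depend on $n$. Uniformly over the model, with $C$ depending only on $J$ and $\tau$:*

*i) $\sin\angle(\widetilde b,b)\le Cw_n+\mathcal O_{\mathbb P}(\sqrt{p/k})$.*

*ii) If $\eta\to0$, then $\sin\angle(\widehat b,b)\le C(w_n^2+\eta)^{1/(2J)}$ with probability tending to one.*

*In particular, for a suitable $k$, the estimator $\widetilde b$ is consistent up to sign when $n/p\to\infty$, and so is $\widehat b$ when $n/(p^J\ln^{2J+2}p)\to\infty$.*

The main tool is the next inequality. Write $\mu$ for the law of $X$ and $\mu_z$ for its conditional law given $Z=z$. Let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm of a function or vector field, with $\|\cdot\|:=\|\cdot\|_\mu$. Let $\nabla^\perp$ be the gradient projected on $b^\perp$.

**Proposition 2** *Under (A1), there is a constant $C=C(J,\tau)$ such that, for every unit vector $b$, every $z\in K_{\tau/2}$ and every $q\in\mathcal P_J$,*
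$$\|q\|_{\mu_z}\le C\|q\|\qquad\text{and}\qquad\|\nabla^\perp q\|_{\mu_z}\le C\|q\|_{\mu_z}.$$

Thus, if $q$ is small on the extreme observations, so are its derivatives orthogonal to $b$. These have lower degree, so the choice of $j$ forces them to be small on the whole sample.

### 3.3 Consequence for confidence intervals

In the next result, each coordinate is multiplied by an independent random sign before an estimator is run, and the signs are undone afterwards.

**Corollary 1** *For large $p$, model (1) satisfies (A1)–(A4), with fixed $\tau$ and $\beta_0$ and with $w(\beta)=C/\ln(1/\beta)$. Let $p\to\infty$. Take $b^*=\widetilde b$ if $n/p\to\infty$, or $b^*=\widehat b$ if $n/(p^J\ln^{2J+2}p)\to\infty$, with $k$ as in Theorem 2. Put $\xi^*:=\xi(x_0^\top b^*)$. For every $\delta>0$, every $\alpha_n\to0$ and most $b$,*
$$\mathbb P\left\{\left[\alpha_n^{-\xi^*+\delta},\ \alpha_n^{-\xi^*-\delta}\right]\ni Q(\alpha_n\mid x_0)\right\}\to1.$$

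This interval uses the link, as the procedures in Theorem 1 may. Take $n\asymp p^{s}$ with $1<s<J$. Exhaustive search gives an endpoint ratio of $\alpha_n^{-2\delta}$. Polynomially many statistical queries give a ratio of at least $\alpha_n^{-1/2+2\delta}$, with asymptotic probability at least $2\gamma-1$. For $s>J$, the short interval can be computed in polynomial time.

## 4 Concluding remarks

Under (A1)–(A4), the sample size needed to find the index is linear in $p$ for every fixed $J$. For fast methods, the upper bound and the query lower bound both have exponent $J$. Two limitations remain.

1) Theorem 1, i) and ii), concern restricted classes of procedures in a worst-case model. They do not prove hardness for all polynomial-time algorithms. Lattice methods can beat query bounds for extremely thin clusters [8], although the clusters in model (1) are much wider, of order $1/\ln y$.

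2) Independence cannot simply be dropped from Proposition 2. Let $X_1,\dots,X_{p-1}$ be standard normal and $E$ standard exponential, all independent. Let $X_p$ be the standardized version of $E+(X_2^2+\dots+X_{p-1}^2)/2$, and take $Z=X_1$. Then $X$ is isotropic and log-concave. However, $E$ is a quadratic polynomial $q(X)$ with $\|q\|_{\mu_z}^2=2$ and $\|\nabla^\perp q\|_{\mu_z}^2\ge p-2$. We do not know whether the exponent $J$ is attainable for all log-concave designs.

## 5 Proofs

The positive constants $c$ and $C$ may change from line to line. They depend only on $J$ and $\tau$ and, for model (1), on the law of $X_1$.

### 5.1 Preliminary results

We use two standard facts. First, a log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$, and is at least $c/\sigma$ between its quantiles of orders $\tau/2$ and $1-\tau/2$; see [16].

Second, the inequalities of Carbery and Wright [5] state that, for a log-concave probability $\nu$ in any dimension and $q\in\mathcal P_J$,
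$$\nu(|q|<\varepsilon\|q\|_\nu)\le C\varepsilon^{1/J},\qquad\|q\|_{L^m(\nu)}\le Cm^J\|q\|_\nu\quad(m\ge2).\tag{5}$$
Hence, if $\nu'$ is any probability with $\nu'\le A\nu$, then
$$c(A,J)\|q\|_\nu\le\|q\|_{\nu'}\le\sqrt A\,\|q\|_\nu.\tag{6}$$
Summing over coordinates extends (6) to polynomial vector fields.

**Lemma 1** *Under (A1), $c\,\mathrm{Var}(q(X))\le\|\nabla q\|^2\le C\,\mathrm{Var}(q(X))$ for all $q\in\mathcal P_J$.*

**Proof –** Each component has bounded moments, and its density is bounded below on a subinterval of $[-2,2]$ of length $1/2$. So, in one variable, the $L^2$ norm on polynomials of degree at most $J$ is equivalent to the norm of the coefficients. Writing $\mathrm{Var}_i$ for the variance in $X_i$ alone, it follows that $\mathbb E\,\mathrm{Var}_i(q)$ and $\|\partial_iq\|^2$ are comparable. The Hoeffding decomposition of $q$ has order at most $J$, so $\mathrm{Var}(q)\le\sum_i\mathbb E\,\mathrm{Var}_i(q)\le J\,\mathrm{Var}(q)$. ■

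**Lemma 2** *Let $V$ have a log-concave density on $\mathbb R^d$ and let $a\neq0$. Let $\bar f$ be the density of $a^\top V$, and $\nu_s$ the law of $V$ given $a^\top V=s$. Suppose that $\bar f\ge A^{-1}\sup\bar f$ on $[s_0,s_1]$. Then there is a random affine map $L:\mathbb R\to\mathbb R^d$ such that $a^\top L(s)=s$ and, for each $s\in[s_0,s_1]$, the law of $L(s)$ is at most $A\nu_s$.*

**Proof –** The case $d=1$ is trivial. Otherwise, choose linear coordinates $(s,v)$ with $s=a^\top V$. Let $f$ be the joint density and $f_s:=f(s,\cdot)/\bar f(s)$. Let $T$ be the Brenier map from $f_{s_0}$ to $f_{s_1}$, and let $U$ have density $f_{s_0}$. Put $s_t=(1-t)s_0+ts_1$, $T_t=(1-t)\mathrm{Id}+tT$ and $L(s_t)=(s_t,T_t(U))$.

By McCann's change of variables theorem [17], for $t\in[0,1]$ the variable $T_t(U)$ has a density $f^{(t)}$, and $f^{(t)}(T_tv)\det DT_t(v)=f_{s_0}(v)$ for $f_{s_0}$-almost every $v$. Since $\det DT_t\ge(\det DT)^t$ and $f$ is log-concave,
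$$f^{(t)}(T_tv)\le f_{s_0}(v)^{1-t}f_{s_1}(Tv)^t\le\frac{f(s_t,T_tv)}{\bar f(s_0)^{1-t}\bar f(s_1)^t}\le Af_{s_t}(T_tv).\qquad■$$

**Lemma 3** *Let $\nu$ be a probability such that $\|q\|_{L^m(\nu)}\le Cm^J\|q\|$ for all $m\ge2$ and $q\in\mathcal P_J$. Let $V_1,\dots,V_N$ be independent with law $\nu$, where $N\ge k\to\infty$. If $\eta\to0$, then*
$$\sup_{q\in\mathcal P_J,\ \|q\|=1}\Big|\frac1N\sum_{i=1}^Nq^2(V_i)-\|q\|_\nu^2\Big|=o_{\mathbb P}(\eta).$$

**Proof –** Let $\Phi$ be the vector formed by an $L^2(\mu)$-orthonormal basis of $\mathcal P_J$. Its length is $D\le Cp^J$, so $D\le N$ eventually. The supremum is the operator norm of the difference between the empirical and the true mean of $\Phi\Phi^\top$.

By Minkowski's inequality, the $L^m(\nu)$ norm of $|\Phi|^2$ is at most $CDm^{2J}$. Taking $m=\ln N$ gives $\nu(|\Phi|^2>R)\le N^{-4}$ for $R=CD\ln^{2J}N$. Truncation at $R$ therefore affects no observation, with probability tending to one. By the Cauchy–Schwarz inequality, it changes the mean by at most $CN^{-2}$ in operator norm.

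The truncated matrices have norm at most $R$ and matrix variance at most $CR$. The matrix Bernstein inequality [19] bounds the deviation by $\mathcal O_{\mathbb P}(\sqrt x+x)$, where $x=R\ln(2D)/N$. Finally $x\le Cp^J\ln^{2J+1}(k)/k=o(\eta^2)$. ■

**Lemma 4** *Let $X$ be as in Section 2.1. Let $F$ be bounded, with $\mathbb E[F(G)G^i]=0$ for $0\le i\le2J-1$. For $b,b'\in\mathcal B_p$ and $\rho:=b^\top b'$,*
$$\left|\mathbb E[F(b^\top X)F(b'^\top X)]\right|\le C\|F\|_\infty^2(\rho^2+1/p)^J.$$

**Proof –** We may assume that $\|F\|_\infty=1$, $|\rho|\le1/2$ and $p$ is large. Separate the coordinates where $b$ and $b'$ agree from the others. By symmetry, $(b^\top X,b'^\top X)$ has the law of
$$(\sigma_+U_++\sigma_-U_-,\ \sigma_+U_+-\sigma_-U_-),\qquad\sigma_\pm^2=(1\pm\rho)/2,$$
where $U_\pm$ are independent normalized sums of $p\sigma_\pm^2\ge p/4$ copies of $X_1$.

The variable $X_1$ is symmetric, with a bounded density and all moments finite. By the non-uniform local Edgeworth expansion [18, Chapter VII], a normalized sum of $m$ copies has density
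$$\sum_{i<J}m^{-i}R_i(\partial)g+\mathcal O_{L^1}(m^{-J}).$$
Here $R_i(x)$ is the coefficient of $\varepsilon^i$ in $\exp\{\sum_{l\ge2}\kappa_{2l}\varepsilon^{l-1}x^{2l}/(2l)!\}$, and the $\kappa_{2l}$ are the cumulants of $X_1$. In particular $\deg R_i\le4i$.

Multiply the two expansions and change variables. The density of $(b^\top X,b'^\top X)$ is
$$\sum_{i<J}p^{-i}D_ig_\rho+\mathcal O_{L^1}(p^{-J}),$$
where $g_\rho$ is the standard bivariate normal density with correlation $\rho$. Each $D_i$ is a differential operator of order at most $4i$, with constant coefficients bounded uniformly in $p$ and $\rho$.

Consider a monomial $\partial_1^d\partial_2^{d'}$ with $d+d'\le4i$, and put $\Gamma(\rho)=\iint(F\otimes F)\,\partial_1^d\partial_2^{d'}g_\rho$. Since $\partial_\rho g_\rho=\partial_1\partial_2g_\rho$, the derivatives of $\Gamma$ up to order $2J$ are bounded on $[-1/2,1/2]$, and
$$\Gamma^{(l)}(0)=\pm\,\mathbb E[F(G)H_{d+l}(G)]\ \mathbb E[F(G)H_{d'+l}(G)].$$
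This vanishes unless both $d+l$ and $d'+l$ are at least $2J$, which requires $l\ge2(J-i)$. Taylor's formula gives $|\Gamma(\rho)|\le C\rho^{2(J-i)}$. Summing the bounds $Cp^{-i}\rho^{2(J-i)}$ proves the lemma. ■

### 5.2 Proofs of main results

**Proof of Proposition 1 –** i) One has $y^{-2}\le\varphi_y\le y^{-2+u}\le y^{-1}$, which gives the bounds on $Q$. For $\delta\in(0,1)$, the function $\pi$ is bounded below on the compact set $\{u\ge\delta\}$, and $\varphi_y\ge\pi y^{-2+u}$. Outside this set, $\varphi_y\ge y^{-2+u-\delta}$. Hence $\ln\varphi_y/\ln y\to-1/\xi$ uniformly, and (2) follows.

The level sets of $\xi$ are finite, so $\xi(b^\top X)$ has a continuous law given any event of positive probability. Its quantiles of distinct orders are then distinct. The corresponding quantiles of $S(y\mid X)$ have different exponents in $y$, which gives (H3).

ii) With $t=\ln y$, write $\varphi_y=y^{-2}\{1+\pi(e^{tu}-1)\}$. The definition of $\pi$ gives
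$$(\ln\pi)'=-2rr'+z-2(z-r)=-2r(r'-1)-z.$$
On the set $\{r>0\}$, which lies in $(z_1,\infty)$, we get
$$\left(\ln[\pi(e^{tu}-1)]\right)'\le-z-\frac{t\,r'}{(1+r)^2}.$$
This is negative for $z\ge0$. The Cauchy–Schwarz inequality gives $r^2\le(z^2+J-1)r'$, so $(1+r)^2\le2(z_1^2+J)r'$ for $z_1<z<0$. The derivative is therefore negative there too when $t>2|z_1|(z_1^2+J)$. Evenness handles the set $\{r<0\}$.

iii) We use a classical quadrature rule. For $s\in\mathbb R$, the $J$ solutions of $r(z)=s$ are the zeros of $R:=H_J-sH_{J-1}$. This polynomial is orthogonal to all polynomials of degree at most $J-2$. By Euclidean division, the interpolatory quadrature at its zeros is exact up to degree $2J-2$.

To find the weight of a node $z$, apply the rule to $x\mapsto H_{J-1}(x)R(x)/(x-z)$. This polynomial has Gaussian mean $(J-1)!$. It equals $H_{J-1}^2(z)r'(z)$ at $z$ and vanishes at the other nodes. Thus
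$$\mathbb Eq(G)=(J-1)!\sum_{z:\,r(z)=s}\frac{q(z)}{H_{J-1}^2(z)\,r'(z)},\qquad\deg q\le2J-2.$$
Let $\omega$ be bounded and even. The substitution $s=r(z)$ on each $I_j$ gives
$$\mathbb E[q(G)\pi(G)\omega(r(G))]=\mathbb Eq(G)\cdot\frac\kappa{(J-1)!}\int e^{-s^2}\omega(s)\,ds.\tag{7}$$
For $q(z)=z^{2J-1}$ both sides vanish by parity, so (7) holds up to degree $2J-1$.

Now
$$h(t\mid z)=2e^{-2t}+\pi(z)\left\{(2-u(z))e^{-(2-u(z))t}-2e^{-2t}\right\},$$
and the term in braces is a bounded even function of $r(z)$. So (7) gives $\mathbb E[q(G)h(t\mid G)]=h_0(t)\,\mathbb Eq(G)$, which is the moment identity.

Clearly $h(t\mid z)\le2e^{-t}$. Since $1\le2-u\le1+|r|$, we also have $h(t\mid z)\ge\pi(z)e^{-(1+|r(z)|)t}$. Applying (7) with $q=1$ yields $h_0(t)\ge ce^{-t}/(1+t)$, and the bound on $F_t$ follows. ■

**Proof of Theorem 1 –** Put $\Delta_b:=dP_b/dP_0-1=F_{\ln Y}(b^\top X)$ and $\chi(b,b'):=\mathbb E_0[\Delta_b\Delta_{b'}]$. Proposition 1, iii), and Lemma 4 give
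$$|\chi(b,b')|\le C\{(b^\top b')^2+1/p\}^J.$$
Let $\mathrm{Av}$ denote the average over independent uniform elements of $\mathcal B_p$. By Khintchine's inequality, for every integer $l\ge1$,
$$\mathrm{Av}|\chi|^l\le\{C(l/p)^J\}^l.\tag{8}$$
The passage from (8) to the two computational bounds follows the moment method of [3].

i) Fix a query $\psi$. Put $\theta_b=\mathbb E_b\psi$, $\theta_0=\mathbb E_0\psi$, $d_b=\theta_b-\theta_0$ and $\sigma^2=\theta_0(1-\theta_0)\ge\mathrm{Var}_0\psi$. For even $l$, the Cauchy–Schwarz inequality in $L^2(P_0^{\otimes l})$ gives
$$\mathrm{Av}\,d_b^{\,l}=\left\langle(\psi-\theta_0)^{\otimes l},\ \mathrm{Av}\,\Delta_b^{\otimes l}\right\rangle\le\sigma^l(\mathrm{Av}\,\chi^l)^{1/2}.$$
Hence $d_b^2\le\sigma^2/(2n)$, except for a proportion at most $\{Cn(l/p)^J\}^{l/2}$ of the $b$. When this inequality holds,
$$d_b^2\le\frac{\theta_b(1-\theta_b)+|d_b|}{2n}\le\frac{\max\{\theta_b(1-\theta_b),|d_b|\}}n,$$
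so $\theta_0$ is a legitimate answer under $P_b$. With $l=2\lceil\ln M\rceil$, the exceptional proportion is $o(1/M)$, uniformly in $\psi$.

Answer $\theta_0$ whenever this is legitimate, and $\theta_b$ otherwise. Compare with the reference run, which uses the same internal randomness and always receives $\theta_0$. Its queries and its output do not depend on $b$. By a union bound over its queries and Markov's inequality, for most $b$ the two runs coincide with probability $1-o(1)$.

Any fixed unit vector $a$ satisfies $\mathrm{Av}(a^\top b)^2=1/p$. This proves the first claim.

For the second, let $\mathrm{CI}_0$ be the output of the reference run. For most $b$, it covers the quantile of $P_b$ with probability at least $\gamma-o(1)$. When $b$ is uniform, $b^\top x_0$ converges in law to $t_0G$. The sets $\{\xi<1/2+\delta/2\}$ and $\{\xi>1-\delta/2\}$ are open and nonempty. So each contains $b^\top x_0$ for a proportion of the $b$ that is bounded away from zero.

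Choose one direction of each kind for which the coverage bound holds. By (2), the two quantiles are eventually below $\alpha_n^{-1/2-\delta}$ and above $\alpha_n^{-1+\delta}$ respectively. The interval $\mathrm{CI}_0$ contains both with probability at least $2\gamma-1-o(1)$. The same then holds for $\mathrm{CI}$, for most $b$.

ii) The averaged likelihood ratio of the sample is
$$\sum_{A\subset\{1,\dots,n\}}\mathrm{Av}\prod_{i\in A}\Delta_b(X_i,Y_i).$$
Its terms are orthogonal under $P_0^{\otimes n}$ and have squared norms $\mathrm{Av}\,\chi^{|A|}$. Those with $|A|>m$ are orthogonal to $W$. By (8), the squared difference of means is at most $\mathrm{Var}_0(W)$ times
$$\sum_{l=1}^m\binom nl\{C(l/p)^J\}^l\le\sum_{l\ge1}\left(\frac{Cnm^{J-1}}{p^J}\right)^l=o(1).$$

iii) Let $b$ be uniform. The Kullback divergence between the joint law of $b$ and the sample, and the law under which the sample is drawn independently from $P_0$, is at most $n\max_b\chi(b,b)\le Cn$. Under the latter law, Hoeffding's inequality bounds the probability of $\{|\widehat b^\top b|\ge\delta\}$ by $2e^{-\delta^2p/2}$. By data processing, its true probability is at most $(Cn+\ln2)/(\delta^2p/2-\ln2)$, which tends to zero. ■

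**Proof of Proposition 2 –** The density $f_Z$ of $Z$ is at most $1$. It is at least $c$ on $K_{\tau/2}$, an interval of length at least $1/2$.

*First inequality.* Apply Lemma 2 to $X$, $b$ and $K_{\tau/2}$. Since $q\circ L$ is a univariate polynomial of degree at most $J$, inequality (6) gives
$$\|q\|_{\mu_z}^2\le C\,\mathbb Eq^2(L(z))\le C\,\mathbb E\int_{K_{\tau/2}}q^2(L(s))\,ds\le C\int_{K_{\tau/2}}\|q\|_{\mu_s}^2\,ds\le C\|q\|^2.$$

*Second inequality.* The idea is to let one block of coordinates absorb the constraint $Z=z$. Let $B$ be a proper subset of the coordinates with $|b_B|\ge1/3$. Write $X'$ and $b'$ for the remaining coordinates of $X$ and $b$.

The density $\bar f$ of $b_B^\top X_B$ is at most $3$, and $\mathbb E\bar f(z-b'^\top X')=f_Z(z)\ge c$. Since $\bar f$ is log-concave, there is an interval $[s_0,s_1]$ on which $\bar f\ge c$ and such that
$$\mathcal E:=\{z-b'^\top X'\in[s_0,s_1]\}$$
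has probability at least $c$. Take $L$ from Lemma 2 for $X_B$ and $b_B$, independent of $X'$. Let $\nu'$ be the law, given $\mathcal E$, of
$$\widetilde X:=\left(L(z-b'^\top X'),\ X'\right).$$

Under $\mu_z$, the vector $X'$ has density $\bar f(z-b'^\top x')/f_Z(z)$ with respect to its product law, and this density is at least $c$ on $\mathcal E$. Given $X'$, the block $X_B$ follows its conditional law at the level $z-b'^\top X'$. Lemma 2 therefore gives $\nu'\le C\mu_z$.

For fixed $L$, the function $\widetilde q(x'):=q(L(z-b'^\top x'),x')$ is a polynomial of degree at most $J$. Lemma 1 and (6), applied to the product law of $X'$, give
$$\mathbb E[|\nabla\widetilde q(X')|^2\mid\mathcal E,L]\le C\,\mathbb E[\widetilde q^{\,2}(X')\mid\mathcal E,L].\tag{9}$$

Let $\mathcal H_B:=b^\perp$ if $B$ is a singleton, and $\mathcal H_B:=\{v\in b^\perp;\ v_B=0\}$ otherwise. Let $\dot L$ be the slope of $L$, which equals $1/b_B$ in the singleton case. In both cases, every $v=(v_B,v')\in\mathcal H_B$ satisfies $v_B=-(b'^\top v')\dot L$. Hence $\partial_vq(\widetilde X)=\partial_{v'}\widetilde q(X')$.

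If $\Pi_B$ is the orthogonal projection on $\mathcal H_B$, it follows that $|\Pi_B\nabla q(\widetilde X)|\le|\nabla\widetilde q(X')|$. Averaging (9) over $L$ and applying (6) to $\nu'\le C\mu_z$, we obtain
$$\|\Pi_B\nabla q\|_{\mu_z}\le C\|q\|_{\mu_z}.\tag{10}$$

If some $|b_i|\ge1/3$, take $B=\{i\}$, and the proof is complete. Otherwise, partition the coordinates into three blocks with $|b_{B_1}|^2,|b_{B_2}|^2\in[1/9,2/9)$, so that $|b_{B_3}|^2\ge5/9$. For $v\in b^\perp$, extending blocks by zero, put
$$v^{(1)}:=v_{B_1}-\frac{b_{B_1}^\top v_{B_1}}{|b_{B_2}|^2}\,b_{B_2}.$$
Then $v^{(1)}\in\mathcal H_{B_3}$, $v-v^{(1)}\in\mathcal H_{B_1}$ and $|v^{(1)}|\le4|v|$. Hence $|\nabla^\perp q|\le4|\Pi_{B_3}\nabla q|+5|\Pi_{B_1}\nabla q|$, and (10) gives the result. ■

**Proof of Theorem 2 –** *The tail law.* Let $y$ be as in (A2)–(A4). Write $\mu^y$ for the law of $X$ given $Y>y$, and $\|\cdot\|_y$ for its $L^2$ norm.

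Call a law *admissible* if it is either $\mu_z$ with $z\in K_{\tau/2}$, or $\mu(\cdot\mid Z\in A)$ for an interval $A$ with $\mathbb P(Z\in A)\ge\tau/2$. Every admissible law $\nu$ is log-concave and satisfies
$$\|q\|_\nu\le C\|q\|,\qquad\|\nabla^\perp q\|_\nu\le C\|q\|_\nu\qquad(q\in\mathcal P_J).$$
For the first kind this is Proposition 2. For the second it follows from Lemma 1 and (6). Taking $q$ affine shows that $\mathrm{Var}_\nu(a^\top X)\ge c\sin^2\angle(a,b)$ for every unit vector $a$.

The probability proportional to $\varphi_y(Z)\,d\mu$ is a mixture of admissible laws. This is clear for the part where $Z\in K_\tau$. To the right of $K_\tau$, the layer-cake formula and (A3) express $\varphi_y$ as an integral of indicators of intervals that start at the endpoint of $K_\tau$. Each such interval either lies in $K_{\tau/2}$ or has probability at least $\tau/2$. The left side is treated in the same way.

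By (A2), $\mu^y$ lies between $1/4$ and $4$ times this mixture. Using (5) and the upper bound on log-concave densities, we get, for $q\in\mathcal P_J$ and $m\ge2$,
$$\|q\|_{L^m(\mu^y)}\le Cm^J\|q\|,\qquad\|\nabla^\perp q\|_y\le C\|q\|_y,\tag{11}$$
$$a^\top X\text{ has a density at most }C/\sin\angle(a,b)\text{ under }\mu^y.\tag{12}$$

From now on, $y$ is the $(k+1)$-th largest response. With probability tending to one, its exceedance probability is at most $2k/n\le\beta_0$. Given $y$, the $k$ selected covariates, taken in random order, are independent with law $\mu^y$.

i) The loss in (3) equals $\int_0^1\mathbb I\{\min_j|a^\top X-c_j|>s\}\,ds$. The sets involved are complements of unions of $J$ slabs, and they form a class of Vapnik–Chervonenkis dimension at most $Cp$. So (3) is uniformly within $\mathcal O_{\mathbb P}(\sqrt{p/k})$ of its expectation under $\mu^y$.

By (A4), this expectation is at most $w_n$ at $(b,z_1,\dots,z_J)$. By (12), for any $(a,c_1,\dots,c_J)$ the loss is at least $c\sin\angle(a,b)$ with probability at least $1/2$. Comparing the two bounds proves i).

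ii) Lemma 3 applies to $\mu$ by (5) and to $\mu^y$ by (11). We may thus work on the event where both suprema are at most $\eta/2$, with $\eta\le1/2$. On this event, uniformly in $q\in\mathcal P_J\setminus\{0\}$,
$$\widehat{\mathbb E}_nq^2\asymp\|q\|^2,\qquad\eta+\frac{\widehat{\mathbb E}_kq^2}{\widehat{\mathbb E}_nq^2}\asymp\eta+\frac{\|q\|_y^2}{\|q\|^2}.\tag{13}$$

Let $q_*:=\prod_j(Z-z_j)$. Since $f_Z\le1$, we have $\|q_*\|\ge c$. Also $|q_*|\le C(1+|Z|)^{J-1}\min_j|Z-z_j|$. So (A4), (11) and the Cauchy–Schwarz inequality give $\|q_*\|_y^2\le Cw_n^2$. Thus $\widehat\lambda_J\le C(w_n^2+\eta)$, whereas $\widehat\lambda_0=1+\eta$. The selected degree $j$ therefore satisfies
$$\widehat\lambda_j/\widehat\lambda_{j-1}\le C\varepsilon,\qquad\varepsilon:=(w_n^2+\eta)^{1/J}\to0.$$

Normalize $\|\widehat q\|=1$. The coordinates of $\nabla^\perp\widehat q$ belong to $\mathcal P_{j-1}$. By (13), (11) and Lemma 1,
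$$c\,\widehat\lambda_{j-1}\|\nabla^\perp\widehat q\|^2\le\|\nabla^\perp\widehat q\|_y^2+\eta\|\nabla^\perp\widehat q\|^2\le C(\|\widehat q\|_y^2+\eta)\le C\widehat\lambda_j.$$
Hence $\|\nabla^\perp\widehat q\|^2\le C\varepsilon$. Since $\widehat\lambda_{j-1}\le2$, we also have $\|\widehat q\|_y^2\le C\varepsilon$.

We next show that the full gradient is not small. Let $m_0$ and $\sigma_0^2$ be the mean and variance of $\widehat q$ under $\mu$. By (11),
$$|m_0|\le\|\widehat q\|_y+\|\widehat q-m_0\|_y\le C\sqrt\varepsilon+C\sigma_0.$$
As $m_0^2+\sigma_0^2=1$, this forces $\sigma_0\ge c$ for large $n$. Lemma 1 gives $\|\nabla\widehat q\|\ge c$, and so $\|b^\top\nabla\widehat q\|\ge c$.

Let $\Lambda$ be the $n\times p$ matrix with rows $n^{-1/2}\nabla\widehat q(X_i)^\top$. By (13), we have $\|\Lambda\|_{\rm op}\ge|\Lambda b|\ge c$, and the Frobenius norm of $\Lambda(\mathrm{Id}-bb^\top)$ is at most $C\sqrt\varepsilon$. The vector $\widehat b$ is a leading right singular vector of $\Lambda$, so $\widehat b=\Lambda^\top v/\|\Lambda\|_{\rm op}$ for some unit vector $v$. Therefore $|(\mathrm{Id}-bb^\top)\widehat b|\le C\sqrt\varepsilon$. ■

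**Proof of Corollary 1 –** Conditions (A1) and (A2) are immediate. By the central limit theorem, there is a fixed $\tau$ such that $K_\tau\supset[z_1-1,z_J+1]$ for large $p$. Proposition 1, ii), then gives (A3) for small $\beta_0$.

Put $t=\ln y$ and $d(z)=\min_j|z-z_j|$. Since $r'\ge1$, we have $1-u\ge\min(d,1)/2$. Together with $f_Z\le1$, this gives $\mathbb E[d^4(Z)\varphi_y(Z)]\le Cy^{-1}t^{-5}$. Integrating $\varphi_y$ over $|z-z_1|\le1/t$ gives $\mathbb P(Y>y)\ge cy^{-1}t^{-1}$ for large $y$. The conditional moment in (A4) is thus at most $Ct^{-4}$. Since $\beta\ge y^{-2}$, condition (A4) holds with $w(\beta)=C/\ln(1/\beta)$.

As $\xi$ is even, we may choose the sign of $b^*$ so that $b^\top b^*\ge0$. Let $s_i$ be the sign of $b_i$, and put $e_i:=s_i(b_i^*-b_i)$. Because the design is symmetric and the coordinates received random signs, the law of the vector $e$ does not depend on $b\in\mathcal B_p$. Therefore, by Theorem 2 and the bound $|e|\le2$,
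$$\mathrm{Av}\,\mathbb E_b\{x_0^\top(b^*-b)\}^2=t_0^2\,\mathbb E|e|^2\to0.$$
By uniform continuity, $\xi^*-\xi(b^\top x_0)\to0$ in probability for most $b$. The result now follows from (2). ■
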